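\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\tw}{\operatorname{tw}}

\title{\textbf{The Treewidth of Independence-System Realisations\\ in Single-Source Unsplittable Flow}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Afrasyab realised every loopless independence system by the zero-cost choices of terminals in a single-source unsplittable-flow instance with unit demands, and asked which restrictions on the network prevent this. We answer the question for minor-closed restrictions when all demands are equal: a minor-closed class realises every loopless system if and only if it contains all planar graphs.

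The main result is a lower bound that holds for networks of any size. If the conflict graph \(\Gamma\) of a loopless system has bounded degeneracy, then the least treewidth of an equal-demand realisation is \(\Theta(\tw(\Gamma)+1)\). In particular, the stable sets of \(n\)-vertex cubic expanders need treewidth \(\Omega(n)\). Conversely, every loopless system on \(n\) elements has a planar unit-demand realisation of treewidth at most \(\max\{n,3\}\) with just one auxiliary terminal.

A second demand value changes the answer. For each fixed \(b\in(0,1)\), the demands \(b\) and \(1\) realise every system with pathwidth at most \(7\). With these demands and treewidth at most \(w\), where \(7\le w\le n/\log_2 n\), the smallest realisation of a cubic expander has \(2^{\Theta(n/w)}\) arcs.
\end{abstract}

\section{Introduction}

An unsplittable routing sends the whole demand of each terminal along one path from a common source. Call it \emph{good} if it exceeds a given fractional flow by at most the largest demand on every arc. Dinitz, Garg, and Goemans proved that good routings always exist \cite{dgg}. Rybin's counterexample to Goemans' cost version of this theorem rests on three zero-cost paths, no two of which fit into one good routing \cite{rybin}.

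Afrasyab \cite{afr} studied which patterns of incompatibility can arise in this way. His main theorem shows that every loopless independence system can, even with unit demands. The construction uses one auxiliary terminal for each minimal forbidden set, and it places no restriction on the topology of the network. The paper closes by asking whether planarity, bounded genus, bounded treewidth, or series-parallel structure limits the systems that can be realised.

We determine how far that theorem can be improved in these directions. With equal demands, planarity costs nothing in expressive power, and one auxiliary terminal is enough. Bounded treewidth, however, cannot be achieved. The difficulty in proving this is that the network may be arbitrarily large. A single arc can then carry an arbitrarily large number, so counting the states of a small separator gives no bound. We use convexity instead, and show that a separator transmits only a constant number of independent conflicts per vertex. With two demand values convexity fails, and so does the conclusion.

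\subsection{Contributions}

Let the system have \(n\) elements and \(m\) minimal forbidden sets. Its \emph{conflict graph} \(\Gamma\) joins two elements when some minimal forbidden set contains both.

\begin{enumerate}
\item If the system is loopless and \(\Gamma\) is \(d\)-degenerate, every equal-demand realisation has treewidth at least \(c_d\tw(\Gamma)-2\), where \(c_d>0\) depends only on \(d\). Suitably ordered, the construction of \cite{afr} has treewidth at most \(4\tw(\Gamma)+5\), so it is optimal up to a factor depending on \(d\) (Theorem~\ref{thm:main}).
\item Every loopless system has a planar unit-demand realisation with one auxiliary terminal, \(O(n(m+1))\) arcs, and treewidth at most \(\max\{n,3\}\) (Theorem~\ref{thm:planar}). With equal demands, the auxiliary terminal cannot always be removed (Proposition~\ref{prop:aux}).
\item Any two distinct demand values realise every system with pathwidth at most \(7\) (Theorem~\ref{thm:two}).
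\item We characterise the minor-closed classes that realise all loopless systems with equal demands. For cubic expanders we obtain matching bounds on equal-demand treewidth, on equal-demand planar size, and on the trade-off between treewidth and size with two demands (Section~\ref{sec:tight}).
\end{enumerate}

\subsection{Scope}

The results concern which systems can be realised. They give no new bound on cost-preserving congestion. Some sparsity assumption is needed in the first result. The stable sets of \(K_n\) are realised in treewidth \(2\): let all zero-cost paths share one arc of fractional load \(1/2\), and give each unit-demand terminal a direct arc of positive cost.

\section{Related work}

The model and the question come from \cite{afr}, which is the closest earlier work. It proves no lower bound on realisations. Restricted networks have mostly been studied for their rounding guarantees. Traub, Vargas Koch, and Zenklusen obtained cost-preserving rounding with twice the usual additive error in planar acyclic networks \cite{tvz}. Majthoub Almoghrabi, Skutella, and Warode proved Goemans' conjecture for series-parallel digraphs \cite{msw}.

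Several ingredients below have earlier sources. Describing one side of a separation by the polyhedron of its boundary flows is the approach of Hagerup, Katajainen, Nishimura, and Ragde \cite{hknr}. Lemma~\ref{lem:matching} is essentially Vatshelle's comparison of treewidth with maximum-matching width \cite{vat}. Extracting independent clauses across a cut and then cutting and pasting solutions is standard in lower bounds for decision diagrams \cite{raz,acms}. That method gives the size-dependent part of Lemma~\ref{lem:interface}, while the size-independent part needs the convexity argument. The diamond in Section~\ref{sec:planar} is Braess's network \cite{braess}. The cycles of large and small terminals in Section~\ref{sec:two} are in the style of graph-balancing gadgets \cite{eks}.

\section{Model and definitions}

An instance consists of an acyclic digraph \(G=(V,A)\), a source \(s\), terminals \(T\subseteq V\setminus\{s\}\) with demands \(d_t>0\), arc costs \(c\ge0\), and a flow \(x\ge0\) that delivers \(d_t\) from \(s\) to each \(t\in T\). Put \(D=\max_t d_t\). A routing chooses one \(s\)--\(t\) path for each terminal. It is \emph{good} (\(1\)-good in \cite{afr}) if the total demand on each arc \(a\) is at most \(x(a)+D\). Divergence means inflow minus outflow. Width and genus refer to the underlying undirected graph.

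An independence system \(\calI\subseteq2^E\) is a nonempty family closed under taking subsets. It is \emph{loopless} if it contains all singletons. We write \(\calF\) for its minimal non-members, and put \(n=|E|\ge1\) and \(m=|\calF|\). A graph is \emph{\(d\)-degenerate} if its vertices can be ordered so that each has at most \(d\) later neighbours.

\begin{definition}[Strong realisation \cite{afr}]
Suppose that an instance has distinct \emph{primary} terminals \(t_e\), \(e\in E\), each with exactly one zero-cost path \(Q_e\) from \(s\). A routing \emph{selects} \(e\) if it routes \(t_e\) along \(Q_e\). The instance \emph{realises} \(\calI\) if the sets selected by good routings are exactly the members of \(\calI\). The other terminals are \emph{auxiliary}.
\end{definition}

A realisation is \emph{equal-demand} if all terminals, primary and auxiliary, have the same demand. We then scale this demand to \(1\).

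For a demand value \(\delta\), a \emph{\(\delta\)-flow} is a nonnegative flow that delivers one unit from \(s\) to each terminal of demand \(\delta\), and nothing elsewhere. For \(S\subseteq E\), let \(\ell_S^\delta(a)\) count the elements \(e\in S\) with \(d_{t_e}=\delta\) and \(a\in Q_e\). With equal demands we omit \(\delta\) and put \(u=\lfloor x\rfloor+1\).

\begin{lemma}[Flow description]\label{lem:flow}
In a realisation of \(\calI\), the following hold.
\begin{enumerate}
\item[(a)] If \(z\) lies on \(Q_e\), then \(Q_e[s,z]\) is the only zero-cost \(s\)--\(z\) path.
\item[(b)] \(S\in\calI\) if and only if there are integral \(\delta\)-flows \(y^\delta\ge\ell_S^\delta\) with \(\sum_\delta\delta y^\delta\le x+D\).
\item[(c)] With equal demands, \(S\in\calI\) if and only if there is a real \(1\)-flow \(y\) with \(\ell_S\le y\le u\).
\end{enumerate}
\end{lemma}

\begin{proof}
A second zero-cost prefix would give a second zero-cost path to \(t_e\), because \(G\) is acyclic. This proves (a).

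For (b), a good routing that selects \(S\) gives the flows \(y^\delta\) by counting paths. Conversely, \(y^\delta-\ell_S^\delta\) decomposes into paths to the remaining terminals of demand \(\delta\). Together with the paths \(Q_e\), \(e\in S\), these form a good routing. It selects a superset of \(S\), so \(S\in\calI\). Part (c) follows from (b) and the integrality of flow polytopes with integral bounds.
\end{proof}

\section{A treewidth lower bound}\label{sec:lower}

\subsection{Conflicts across a separation}

\begin{definition}[Split family]
Let \((E_1,E_2)\) be a partition of \(E\). A \emph{split family} of size \(K\) consists of sets \(X_1,\dots,X_K\subseteq E_1\) and \(Y_1,\dots,Y_K\subseteq E_2\) such that \(X_k\cup Y_k\notin\calI\) for every \(k\), whereas
\[
S_I:=\bigcup_{k\in I}X_k\ \cup\ \bigcup_{k\notin I}Y_k\ \in\calI
\qquad\text{for every }I\subseteq[K].
\]
\end{definition}

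For the stable sets of a graph, an induced matching that crosses the partition is a split family.

A \emph{separation} of \(G\) is a pair \((V_1,V_2)\) that covers \(V\), such that every arc lies within \(V_1\) or within \(V_2\). We require the \emph{separator} \(Z=V_1\cap V_2\) to contain \(s\). The separation is \emph{compatible} with \((E_1,E_2)\) if \(t_e\in V_i\) for all \(e\in E_i\).

\begin{lemma}[Interface bound]\label{lem:interface}
Suppose that a realisation has \(N\) terminals and \(\kappa\) distinct demands. Suppose that a separation with separator \(Z\) is compatible with a partition that has a split family of size \(K\). Then
\[
K\le3\kappa|Z|\log_2(2N+1).
\]
If \(\kappa=1\), then \(K\le3|Z|\).
\end{lemma}

\begin{proof}
Partition the arcs into \(A_1,A_2\) so that the arcs of \(A_i\) lie within \(V_i\). Let \(z(e)\) be the last vertex of \(Q_e\) in \(Z\). If \(e\in E_i\), the part of \(Q_e\) after \(z(e)\) lies in \(A_i\). By Lemma~\ref{lem:flow}(a), the part before \(z(e)\) depends only on \(z(e)\). Write \(\pi_z\in\{0,1\}^A\) for the incidence vector of this prefix when \(z(e)=z\), and put \(\pi_z=0\) if there is no such \(e\).

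\emph{Equal demands.} For \(S\subseteq E\), let \(\nu(S)\in\mathbb Z^Z\) count the elements of \(S\) according to \(z(e)\). Let \(\tau(S)\) be the sum of the incidence vectors of their suffixes \(Q_e[z(e),t_e]\). For \(S_1\subseteq E_1\) and \(S_2\subseteq E_2\),
\begin{equation}\label{eq:split}
\ell_{S_1\cup S_2}=\sum_{z\in Z}\bigl(\nu(S_1)+\nu(S_2)\bigr)_z\,\pi_z+\tau(S_i)
\qquad\text{on }A_i.
\end{equation}
Let \(\partial\in\mathbb Z^V\) be the divergence of a \(1\)-flow. Define \(C_i(S_i)\) to be the set of triples \((p_1,p_2,\varphi)\in(\R^Z)^3\) such that \(p_1,p_2\ge0\), \(p_i\ge\nu(S_i)\), and some \(y\in\R^{A_i}\) satisfies the following conditions:
\begin{itemize}
\item \(\sum_z(p_1+p_2)_z\pi_z+\tau(S_i)\le y\le u\) on \(A_i\);
\item \(y\) has divergence \(\partial\) on \(V_i\setminus Z\);
\item on \(Z\), its divergence is \(\varphi\) if \(i=1\), and \(\partial-\varphi\) if \(i=2\).
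\end{itemize}
Each \(C_i(S_i)\) is a projection of a polyhedron, hence a polyhedron, and it shrinks as \(S_i\) grows. Moreover,
\begin{equation}\label{eq:meet}
C_1(S_1)\cap C_2(S_2)\ne\varnothing\quad\Longleftrightarrow\quad S_1\cup S_2\in\calI.
\end{equation}
Indeed, a flow as in Lemma~\ref{lem:flow}(c) gives a common point with \(p_i=\nu(S_i)\). Conversely, the two vectors that witness a common point combine into such a flow, by \eqref{eq:split}.

For each \(I\subseteq[K]\), choose a point \(v_I\) in the intersection \eqref{eq:meet} belonging to \(S_I\). Then \(v_I\in C_1(X_k)\) for \(k\in I\), and \(v_I\in C_2(Y_k)\) for \(k\notin I\). The nonempty polyhedra \(C_1(X_k)\) and \(C_2(Y_k)\) are disjoint by \eqref{eq:meet}. Hence some affine function \(f_k\) is positive on the first and negative on the second.

Suppose \(K>3|Z|\). Then the linear parts of the \(f_k\) are linearly dependent, so \(\sum_k\lambda_kf_k\) is constant for some \(\lambda\ne0\). After changing the sign of \(\lambda\) if necessary, the constant is at most \(0\). Take \(I=\{k:\lambda_k>0\}\). Every term \(\lambda_kf_k(v_I)\) with \(\lambda_k\ne0\) is positive, a contradiction.

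\emph{General demands.} Identity \eqref{eq:split} holds for each demand value \(\delta\) separately, with counts \(\nu^\delta\). For each \(I\), take the integral flows \(y_I^\delta\) of a good routing that selects \(S_I\). For every \(\delta\), record \(\nu^\delta(S_I\cap E_1)\), \(\nu^\delta(S_I\cap E_2)\), and the divergence on \(Z\) of the restriction of \(y_I^\delta\) to \(A_1\). The record consists of \(3\kappa|Z|\) integers in \([-N,N]\).

Suppose that \(I\ne I'\) have the same record, and say \(k\in I\setminus I'\). Use the flows of \(I\) on \(A_1\) and those of \(I'\) on \(A_2\). By \eqref{eq:split} and Lemma~\ref{lem:flow}(b), the set \((S_I\cap E_1)\cup(S_{I'}\cap E_2)\) is independent. But it contains \(X_k\cup Y_k\). The \(2^K\) records are therefore distinct, which gives the bound.
\end{proof}

\subsection{Finding a split family}

A \emph{bramble} is a family of connected vertex sets in which any two members intersect or are joined by an edge. Seymour and Thomas \cite{st} proved that a graph of treewidth at least \(t\) has a bramble whose members cannot all be met by \(t\) vertices.

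\begin{lemma}[Crossing matching]\label{lem:matching}
If a realisation has treewidth \(w\), then it has a separation with \(|Z|\le w+2\) that is compatible with a partition crossed by a matching of \(\Gamma\) of size at least \(\tw(\Gamma)/3\).
\end{lemma}

\begin{proof}
Take a tree-decomposition of \(G\) of width \(w\) whose tree has maximum degree at most three and at least one edge. By duplicating bags, give each \(e\in E\) its own leaf, labelled \(e\), whose bag contains \(t_e\). Add \(s\) to all bags. Each tree edge \(f\) now defines a separation with \(|Z|\le w+2\) and a compatible partition of the labels.

Let \(\mu\) be the largest size of a matching of \(\Gamma\) that crosses one of these partitions. By K\H{o}nig's theorem, the edges crossing the partition of \(f\) have a vertex cover \(C_f\) of size at most \(\mu\). Suppose \(\tw(\Gamma)\ge3\mu+1\), and take a bramble of \(\Gamma\) that cannot be met by \(3\mu+1\) vertices.

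For each \(f\), some members of the bramble avoid \(C_f\), and they all lie on the same side of the partition. Orient \(f\) towards that side. Some tree node has all its incident edges oriented towards it. Choose a member that avoids the covers of these at most three edges, and also avoids the label of the node if it has one. This member lies on the node's side of every incident edge. Only the node's own label does so, which is a contradiction.
\end{proof}

\begin{lemma}[Sparse conflicts]\label{lem:sparse}
Let \(\Gamma\) be \(d\)-degenerate, where \(d\ge1\). A partition crossed by a matching of size \(\mu\) has a split family of size at least \(\mu/\bigl((2d-1)2^{(d+1)^2}\bigr)\).
\end{lemma}

\begin{proof}
Write the matching as \(\{a_k,b_k\}\), with \(a_k\in E_1\) and \(b_k\in E_2\), and choose \(F_k\in\calF\) containing both. Each \(F_k\) is a clique of \(\Gamma\), so \(|F_k|\le d+1\), and it meets at most \(d-1\) other matching edges. Join \(k\) and \(l\) if \(F_k\) meets \(\{a_l,b_l\}\) or vice versa. Every subgraph of this auxiliary graph has average degree at most \(2d-2\), so the graph is \((2d-1)\)-colourable. Keep a largest colour class. Among the kept sets, \(a_k\) and \(b_k\) now lie only in \(F_k\).

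Fix a degeneracy order. Let \(O_k\) be the set of vertices outside \(F_k\) that are later neighbours of a vertex of \(F_k\). Then \(|F_k|+|O_k|\le(d+1)^2\). For a uniformly random \(W\subseteq E\), the probability that \(F_k\subseteq W\) and \(O_k\cap W=\varnothing\) is at least \(2^{-(d+1)^2}\). Fix \(W\) for which at least this fraction of the kept indices has both properties, and discard the others.

Put \(X_k=F_k\cap E_1\) and \(Y_k=F_k\cap E_2\). Suppose that some \(S_I\) contains a set \(F\in\calF\). The first vertex of \(F\) lies in a surviving \(F_k\). The other vertices of \(F\) are later neighbours of it and lie in \(W\), so they also lie in \(F_k\). By minimality, \(F=F_k\). But \(S_I\) omits \(b_k\) if \(k\in I\), and omits \(a_k\) otherwise. Thus every \(S_I\) is independent.
\end{proof}

\begin{theorem}[Optimal treewidth]\label{thm:main}
Let \(\calI\) be loopless with a \(d\)-degenerate conflict graph \(\Gamma\), where \(d\ge1\). Put \(c_d=1/\bigl(9(2d-1)2^{(d+1)^2}\bigr)\).
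\begin{enumerate}
\item[(a)] Every equal-demand realisation has treewidth at least \(c_d\tw(\Gamma)-2\).
\item[(b)] Every realisation of treewidth \(w\) with \(N\) terminals and \(\kappa\) distinct demands satisfies
\[
\kappa(w+2)\log_2(2N+1)\ge c_d\tw(\Gamma).
\]
\item[(c)] Some unit-demand realisation has treewidth at most \(4\tw(\Gamma)+5\).
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:matching} and \ref{lem:sparse} give a separator of size at most \(w+2\) and a split family of size at least \(3c_d\tw(\Gamma)\). Lemma~\ref{lem:interface} gives (a) and (b).

For (c) we use the unit-demand realisation of \cite[Section~4]{afr}. It has an arc \(u_{F,e}\to v_{F,e}\) for each incidence \(e\in F\in\calF\). For each \(e\), these arcs are joined into a chain ending at \(t_e\), in an order that may be chosen freely. Each \(v_{F,e}\) has an arc to an auxiliary terminal \(a_F\), and all remaining arcs leave \(s\). An element in no forbidden set contributes only a triangle through \(s\), which one extra bag covers.

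Let \(t=\tw(\Gamma)\). Take a width-\(t\) decomposition of \(\Gamma\) on a tree of maximum degree at most three, in which each clique \(F\in\calF\) has its own leaf with a bag containing \(F\). Order every chain by one depth-first order of these leaves. We define new bags on the same tree. Put \(s\) in all of them. At the leaf of \(F\), put \(a_F\), all \(u_{F,e}\) and \(v_{F,e}\), and each \(t_e\) whose chain ends with \(F\). If \(F'\) follows \(F\) on chain \(e\), put \(v_{F,e}\) in every bag on the tree path between their leaves.

This is a tree-decomposition of the network. The paths for \(e\) visit only nodes whose old bag contains \(e\). By the depth-first order they use each tree edge at most twice, so at most three of them pass through any node. Hence inner bags have at most \(3(t+1)+1\) vertices, and leaf bags have at most \(4(t+1)+2\).
\end{proof}

\section{A planar realisation with one auxiliary terminal}\label{sec:planar}

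In this construction all terminals travel together through one stage for each forbidden set. A stage has \(n\) lanes but must carry \(n+1\) paths. A lane can take a second path only if it belongs to that forbidden set and its primary is not selected.

\subsection{Construction}

Let \(E=[n]\) and \(\calF=\{F_1,\dots,F_m\}\), where \(|F_j|\ge2\). Create vertices \(\alpha_{j,i}\) for \(1\le j\le m+1\) and \(\beta_{j,i}\) for \(1\le j\le m\), where \(i\in[n]\). Create also \(h_0,\dots,h_m\), the primaries \(t_i\), and one auxiliary terminal \(a\). The zero-cost arcs form \(n\) lanes. Lane \(i\) consists of:
\begin{itemize}
\item the arcs \(s\to\alpha_{1,i}\), \(\beta_{j,i}\to\alpha_{j+1,i}\), and \(\alpha_{m+1,i}\to t_i\);
\item the arc \(\alpha_{j,i}\to\beta_{j,i}\), if \(i\notin F_j\);
\item a path \(\alpha_{j,i}\to q_{j,i}\to r_{j,i}\to\beta_{j,i}\) through two new vertices, if \(i\in F_j\).
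\end{itemize}
The following arcs have cost \(1\):
\begin{itemize}
\item \(\alpha_{j,i}\to r_{j,i}\) and \(q_{j,i}\to\beta_{j,i}\) for \(i\in F_j\), which complete a \emph{diamond};
\item the row arcs \(\alpha_{j,i+1}\to\alpha_{j,i}\) and \(\beta_{j,i}\to\beta_{j,i+1}\);
\item \(s\to h_0\), \(h_{j-1}\to\alpha_{j,n}\), \(\beta_{j,n}\to h_j\), and \(h_m\to a\);
\item a private two-arc detour from \(\alpha_{m+1,i}\) to \(t_i\).
\end{itemize}
Draw the lanes downwards, the rows horizontally, and the vertices \(h_j\) to the right of lane \(n\). This drawing is planar. Each row is directed one way and all other arcs go downwards, so the graph is acyclic. Lane \(i\) is the unique zero-cost path to \(t_i\).

\subsection{Fractional flow}

All demands are \(1\). The \emph{sides} of a diamond are its routes \(\alpha\to q\to\beta\) and \(\alpha\to r\to\beta\). Send \(1-1/n\) down each lane, dividing it equally between the sides of each diamond.

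Send the remaining two units to \(h_0\). In stage \(j\) they go from \(h_{j-1}\) along the upper row, divide equally among the \(2|F_j|\) sides, and follow the lower row to \(h_j\). From \(h_m\), one unit goes to \(a\), and \(1/n\) goes to each \(t_i\) along the last row.

Call the arcs \(\alpha_{j,i}\to\beta_{j,i}\), \(\alpha_{j,i}\to q_{j,i}\), and \(r_{j,i}\to\beta_{j,i}\) \emph{critical}. Their fractional loads are \(1-1/n\) or \(\frac12(1-1/n)+1/|F_j|\), both less than \(1\). A good routing therefore puts at most one path on each critical arc.

\begin{theorem}[Planar realisation]\label{thm:planar}
Every loopless independence system has a planar unit-demand realisation with one auxiliary terminal, \(O(n(m+1))\) arcs, and treewidth at most \(\max\{n,3\}\).
\end{theorem}

\begin{proof}
Suppose that a good routing selects all of \(F_j\). Let \(U\) consist of the vertices \(q_{j,i}\), the row of vertices \(\beta_{j,i}\), and everything below that row. The arcs entering \(U\) are exactly the \(n+|F_j|\) critical arcs of stage \(j\). All \(n+1\) paths enter \(U\), and the lane of each \(i\in F_j\) enters it twice. This makes at least \(n+1+|F_j|\) entries, which is too many. Hence every selected set is independent.

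Conversely, let \(S\in\calI\) and choose \(i_j\in F_j\setminus S\) for each \(j\). Route the members of \(S\) along their lanes. Every other primary follows its lane, but takes the side through \(q\) in each diamond and the detour at the end. The auxiliary terminal visits \(h_0,\dots,h_m\), using the rows and the side through \(r_{j,i_j}\) in stage \(j\). These paths are arc-disjoint, so the routing is good. It selects exactly \(S\).

The size bound is immediate. The grid on the vertices \(\alpha,\beta\), with \(s\) joined to its first row, has treewidth at most \(n\). The rest of the network consists of pieces with at most two new vertices, each attached to one vertex or to the ends of one edge of this graph. A bag of size at most four covers each piece.
\end{proof}

The proof uses only that \(x<1\) on critical arcs. Mixing in a small multiple of a flow that is positive everywhere therefore gives a realisation with \(x>0\) on all arcs.

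\begin{proposition}[One auxiliary terminal is necessary]\label{prop:aux}
Let \(E=\{0,\dots,5\}\), and let the minimal forbidden sets be the four-element sets containing \(0\). Every equal-demand realisation of this system has an auxiliary terminal.
\end{proposition}

\begin{proof}
Suppose there is none, so that \(\ell_E\) is a \(1\)-flow. Since \(E\notin\calI\), some arcs have \(\ell_E>u\). Since \(E\setminus\{0\}\in\calI\), all these arcs lie on \(Q_0\) and have \(\ell_E=u+1\). Let \(h\) be the head of the last one, and put \(P=Q_0[s,h]\). The elements whose paths use that last arc form a dependent set, which we may assume contains \(1,2,3\). By Lemma~\ref{lem:flow}(a), the paths \(Q_1,Q_2,Q_3\) begin with \(P\). Let \(W\) be the set of their vertices from \(h\) onwards.

Identify paths with their incidence vectors. Put \(z=\ell_E-P\), so that \(z\le u\). Take an integral \(1\)-flow \(y\) with \(\ell_{\{0,4,5\}}\le y\le u\). The vector \(y-z\) moves one unit from \(s\) to \(h\). So there is an \(s\)--\(h\) path that uses arcs forwards only where \(y>z\), and backwards only where \(y<z\). Let \(\Pi\) be its signed incidence vector up to its first vertex \(v\in W\), and assume by symmetry that \(v\in Q_1\). Then
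\[
y'=z+\Pi-Q_1[h,v]
\]
has the divergence of a \(1\)-flow and satisfies \(y'\le u\).

A backward arc of \(\Pi\) has \(z>\ell_{\{0,4,5\}}\), so it lies on \(Q_1\cup Q_2\cup Q_3\). It does not have both ends in \(W\), so it lies on \(P\). Thus \(y'\ge\ell_E-2\) on \(P\), \(y'=\ell_E-1\) on \(Q_1[h,v]\), and \(y'\ge\ell_E\) elsewhere. It follows that \(y'\ge\ell_{\{0,3,4,5\}}\). By Lemma~\ref{lem:flow}(c), the forbidden set \(\{0,3,4,5\}\) is independent, a contradiction.
\end{proof}

\section{Two demand values}\label{sec:two}

We now show that Theorem~\ref{thm:main}(a) fails as soon as a second demand value is allowed. The flow around a ring will encode the index of a maximal independent set. Each selected element will exclude the indices of the sets that omit it.

\subsection{Construction}

Fix \(b\in(0,1)\). Put \(g=\lceil1/b\rceil-1\) and \(\gamma=gb\), so that \(1-b\le\gamma<1\). Suppose that \(\calI=\calI_1\cap\dots\cap\calI_r\), where each factor is an independence system on \(E\) with at most \(M\) maximal members. Factors equal to \(2^E\) are omitted. Put \(L=6nM+10\), and let \(p\) be the least even integer such that
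\[
R:=p(1-\gamma)/2\ge ML.
\]

Each factor receives one \emph{ring}. List its maximal members as \(B_0,\dots,B_{M-1}\), with repetitions if necessary. The ring has a \emph{range cell}, numbered \(0\), followed by one cell for each pair \((e,j)\) with \(e\notin B_j\), in lexicographic order. Let \(J\le nM+1\) be the number of cells. Create hubs \(H_0,\dots,H_{J-1}\), indexed modulo \(J\), each entered by a single arc from \(s\). Cell \(k\) has left hub \(H_k\) and right hub \(H_{k+1}\).

A \emph{movable} terminal has demand \(1\) and an arc from each hub of its cell. It is declared either left or right. The range cell consists of \((M-1)L\) left movable terminals. Cell \((e,j)\) contains:
\begin{itemize}
\item \(\rho_+=\lceil R+(j-1)L\rceil\) left and \(\rho_-=\lfloor R-(j+1)L\rfloor\) right movable terminals;
\item \emph{gate} arcs \(u_i\to v_i\) for \(1\le i\le2p\), with an arc to \(u_i\) from the left hub if \(i\) is odd, and from the right hub if \(i\) is even;
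\item for each odd \(i\), one \emph{large} terminal of demand \(1\), with arcs from \(v_i\) and \(v_{i+1}\);
\item for each even \(i\), a \emph{group} of \(g\) terminals of demand \(b\), each with arcs from \(v_i\) and \(v_{i+1}\), where \(v_{2p+1}=v_1\).
\end{itemize}
Note that \(\rho_+\ge(M-1)L\) and \(\rho_-\ge0\).

Each primary \(t_e\) has demand \(1\) and a direct arc from \(s\). Its \emph{chain} starts at \(s\), passes through the gates of all cells \((e,j)\), and ends at \(t_e\). It visits them ring by ring, then in order of \(j\), then in order of \(i\). The arcs of the chain other than gates are called \emph{connectors}. If \(e\) has no cells, its chain is a private two-arc path. Chain arcs have cost \(0\) and all other arcs have cost \(1\). The graph is acyclic, and each chain is the unique zero-cost path to its primary.

\subsection{Fractional flow}

Each primary receives \(b/2\) along its chain and the rest directly. A movable terminal is supplied by its declared hub. Every other auxiliary terminal receives half its demand through each of its two gates, from the hubs feeding those gates. Thus \(D=1\), and
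\[
x(\text{connector})=\frac b2,\qquad
x(\text{hub}\to u_i)=\frac{1+\gamma}2,\qquad
x(\text{gate})=\frac{1+\gamma+b}2\in[1,1+b).
\]

For a routing, the \emph{shift} \(\sigma_k\) of cell \(k\) is the load minus the fractional load, summed over the arcs from its right hub into the cell. Define \(\sigma_k'\) in the same way for its left hub.

\begin{lemma}[Rigid cell]\label{lem:rigid}
If a good routing selects \(e\), then the shift of cell \((e,j)\) is less than \((j-1)L+1\) or at least \((j+1)L\).
\end{lemma}

\begin{proof}
The primary leaves capacity \(b/2\) on each connector of its chain, so no other path uses a connector. The large terminals and the groups are therefore served from a hub through a single gate. The primary leaves less than \(1+b\) on each gate. Hence a gate that serves a large terminal serves no terminal of a group.

If one large terminal uses its even gate, the next group must use the following odd gate. The next large terminal must then use its even gate, and so on around the cycle. So either all large terminals use even gates and all groups use odd gates, or the reverse holds. These terminals draw \(p\) or \(p\gamma\) from the right hub, against the fractional amount \(p(1+\gamma)/2\). They contribute \(R\) or \(-R\) to the shift.

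The movable terminals contribute an integer in \([-\rho_-,\rho_+]\). The shift is thus at most \(-R+\rho_+<(j-1)L+1\) or at least \(R-\rho_-\ge(j+1)L\).
\end{proof}

\begin{lemma}[Common shift]\label{lem:common}
For every good routing and every ring, there is \(j\in\{0,\dots,M-1\}\) such that \(|\sigma_k-jL|\le L-2\) for all cells \(k\) of the ring.
\end{lemma}

\begin{proof}
Apart from the arcs from its hubs, a cell other than the range cell has one entering and one leaving connector. They have equal fractional loads, and the routing puts load at most \(2\) on the entering one. Flow conservation gives \(\sigma_k+\sigma_k'\ge-2\), and this also holds for the range cell.

Goodness on the arc \(s\to H_k\) gives \(\sigma_{k-1}+\sigma_k'\le1\). Hence \(\sigma_{k-1}\le\sigma_k+3\) all around the ring. Any two shifts therefore differ by at most \(3J\le L/2-2\). Finally \(0\le\sigma_0\le(M-1)L\), so we may take \(jL\) to be a multiple of \(L\) nearest to \(\sigma_0\).
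\end{proof}

\begin{theorem}[Two demands give bounded width]\label{thm:two}
Fix \(b\in(0,1)\). An intersection of \(r\) independence systems on \(n\) elements, each with at most \(M\) maximal members, has a realisation with demands in \(\{b,1\}\), pathwidth at most \(2r+5\), and \(O_b(rn^2M^3)\) arcs. In particular, every independence system has such a realisation of pathwidth at most \(7\).
\end{theorem}

\begin{proof}
Consider a good routing and one ring, and take \(j\) from Lemma~\ref{lem:common}. If a selected element \(e\) were outside \(B_j\), cell \((e,j)\) would contradict Lemma~\ref{lem:rigid}. So the selected set lies in every factor, and hence in \(\calI\).

Conversely, let \(S\in\calI\). Route the members of \(S\) along their chains and the other primaries directly. In each ring, choose \(l\) with \(S\subseteq B_l\). We give every cell a shift in \([lL,lL+1)\), sending no auxiliary terminal along a connector. The movable terminals of a cell \((e,j)\) can contribute any integer in \([-\rho_-,\rho_+]\).
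\begin{itemize}
\item In the range cell, serve \(lL\) terminals from the right hub.
\item In a cell \((e,j)\) with \(e\notin S\), serve half of the large terminals and half of the groups through even gates, and the others through odd gates. They contribute \(0\). Let the movable terminals contribute \(lL\).
\item In a cell \((e,j)\) with \(e\in S\), we have \(j\ne l\). If \(l<j\), use the arrangement in Lemma~\ref{lem:rigid} that contributes \(-R\), and let the movable terminals contribute \(\rho_+-(j-1-l)L\). If \(l>j\), use the arrangement that contributes \(R\), and let them contribute \(-\rho_-+(l-j-1)L\).
\end{itemize}
Here \(\sigma_k'=-\sigma_k\), so the excess on \(s\to H_k\) is \(\sigma_{k-1}-\sigma_k<1\). Each gate carries at most \(2\le x+1\). Each arc from a hub to a gate carries at most \(1+\gamma\le x+1\). Every other arc carries at most one path. The routing is good and selects exactly \(S\).

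There are at most \(r(nM+1)\) cells, each with \(O_b(ML)\) arcs, which gives the size bound.

For the pathwidth, process the range cells first, and then the other cells element by element, following each chain. This respects the order of the cells in every ring. Every bag contains \(s\), the hub \(H_0\) and the current hub of each ring, and the right hub of the cell being processed. These are at most \(2r+2\) vertices.

At most four more are needed. A cell with gates starts with a bag containing \(u_1\), \(v_1\), and the preceding vertex of the chain. For \(i=2,\dots,2p\), keep \(v_1,v_{i-1},v_i\) and introduce, one at a time, \(u_i\) and the terminals attached to \(v_{i-1}\) and \(v_i\). At \(i=2p\), do the same with the last group, the movable terminals, and \(t_e\) if the chain ends here. The terminals of a range cell are introduced one at a time, and a chain without cells needs one bag. Thus every bag has at most \(2r+6\) vertices.
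\end{proof}

\section{Tight bounds}\label{sec:tight}

\begin{corollary}[Minor-closed classes]\label{cor:minor}
Let \(\mathcal G\) be a minor-closed class of graphs. Every loopless independence system has an equal-demand realisation with underlying graph in \(\mathcal G\) if and only if \(\mathcal G\) contains all planar graphs.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:planar}. A minor-closed class that omits a planar graph has bounded treewidth \cite{rs}. Square grids are \(2\)-degenerate and have unbounded treewidth. By Theorem~\ref{thm:main}(a), the stable sets of a large enough grid have no equal-demand realisation in such a class.
\end{proof}

For the next statement we use two known facts. Bounded-degree expanders on \(n\) vertices have treewidth \(\Omega(n)\) \cite{gm}. Graphs with \(v\) vertices and genus \(h\) have treewidth \(O(\sqrt{(h+1)v})\), by the separator theorem of \cite{ght}.

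\begin{corollary}[Cubic expanders]\label{cor:exp}
Let \(\calI_n\) consist of the stable sets of the \(n\)-vertex member of a fixed family of cubic expanders. As \(n\to\infty\), the following hold.
\begin{enumerate}
\item[(a)] The least treewidth of an equal-demand realisation of \(\calI_n\) is \(\Theta(n)\).
\item[(b)] The smallest planar equal-demand realisation has \(\Theta(n^2)\) arcs. In genus \(h\), equal-demand realisations need \(\Omega(n^2/(h+1))\) arcs.
\item[(c)] Fix \(b\in(0,1)\), and let \(7\le w\le n/\log_2n\). The smallest realisation with demands in \(\{b,1\}\) and treewidth at most \(w\) has \(2^{\Theta(n/w)}\) arcs.
\end{enumerate}
\end{corollary}

\begin{proof}
The conflict graph is the expander itself. It is \(3\)-degenerate and has \(m=3n/2\) edges. Theorem~\ref{thm:main} gives (a). The lower bounds in (b) follow from (a) and the bound on treewidth in terms of genus. The planar upper bound is Theorem~\ref{thm:planar}.

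For (c), every terminal has an entering arc, so Theorem~\ref{thm:main}(b) gives the lower bound. For the upper bound, put \(r=\lfloor(w-5)/2\rfloor\) and divide the edges into \(r\) classes of size at most \(\lceil m/r\rceil\). Then \(\calI_n\) is the intersection of the stable-set systems of the classes. A minimal vertex cover of a class arises by choosing one end of each edge, so each system has at most \(2^{\lceil m/r\rceil}\) maximal members. Theorem~\ref{thm:two} gives \(n^{O(1)}2^{O(n/w)}\) arcs. This is \(2^{O(n/w)}\) because \(n/w\ge\log_2n\).
\end{proof}

The construction of \cite{afr} realises \(\calI_n\) with \(O(n)\) arcs. By (b), any equal-demand realisation of that size has genus \(\Omega(n)\).

\section{Discussion and limitations}

The proofs of the lower bounds use no property of the capacities \(x+D\). They hold for any additive allowance, and indeed for arbitrary arc capacities. They do use the uniqueness of zero-cost paths. This is what reduces the effect of the selection on the far side of a separator to one count per separator vertex.

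We have not optimised \(c_d\) or the pathwidth bound \(7\). For dense conflict graphs, Lemma~\ref{lem:interface} still applies, but we do not determine the optimal treewidth. The planar construction can be larger than that of \cite{afr} by a factor of order \(n\). Corollary~\ref{cor:exp}(b) shows that this loss is unavoidable for cubic expanders with equal demands. The two-demand construction has arcs of zero fractional flow, as the model permits.

\section{Conclusion}

For equal demands, planarity and bounded genus exclude no loopless independence system. Bounded treewidth, and in particular series-parallel structure, excludes even the stable sets of large grids, whatever the size of the network. With two demand values, bounded treewidth excludes no system, but it can force exponential size.

Two questions remain. Which parameter of a dense graph determines the least treewidth of an equal-demand realisation of its stable sets? And is the bound \(\Omega(n^2/(h+1))\) attained for every genus \(h\) between \(0\) and \(n\)?

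\end{document}
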